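\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\te}{\tilde{\mathbf{e}}}
\newcommand{\tu}{\tilde u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Permanence of Occupation: An Infinite-Horizon\\ Learning Deadline for Attention, With or Without a Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
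\maketitle

\begin{abstract}
An attention layer that trains long enough on one set of skills can lose the ability to learn another. Dong's occupation theorem establishes such a deadline by assuming that heads are recruited, that they are pinned with a positive margin, and that an oracle gate shields them. Its bound on the escape probability grows linearly with the training horizon. We remove the three assumptions and the horizon. For any smooth readout behind trainable value weights, a scale symmetry shows that \textbf{weight decay supplies the pinning margin}, whatever the gate and the data mixture. A slowly varying substitute for the softmax normalizer turns this identity into confinement for all time under constant-step SGD.

For linear and polynomial readouts we then follow the whole run from a small initialization. \emph{Deadline}: with step size $\eta$ and $M$ background skills, every head leaves the target's slots after $O(1/\eta)$ steps. \emph{Permanence}: if the target is introduced at a later step $S$, the conditional probability that it is \emph{ever} learned is $\exp(-\Omega((\eta S)^{1/M}/\eta))$, for every fixed target share below one. \emph{Repair}: resetting the scores of a single head restores learning within $1/\eta$ steps, however long the layer has aged. Scope: one layer of positional attention, plain SGD, weight decay on the readout only.
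\end{abstract}

\section{Introduction: the deadline has a theorem, but its causes are assumed}

Networks that train for a long time can become unable to learn what they would have learned easily at the start \cite{achille,dohare}. Dong \cite{dong} attributes this, in transformers, to \emph{occupation}: attention heads commit to the background data, and a capability that needs other positions finds no head to serve it. The supporting result \cite[Theorem~1]{dong} concerns a layer of positional heads, a family of copy skills, and a target that sums $K$ tokens. It says that a deadline arrives, that data cannot undo it, that a reset can, and that the loss does not reveal it.

Much of the mechanism is in the hypotheses. The recruitment of heads is assumption (G8). The force that holds them comes from an assumed value margin (G4), an assumed leakage bound (G7), and a condition C0 that limits the target's share of the stream. An oracle gate (G6) closes the readout on unpredictable tokens; Dong regards it as indispensable and singles out the status of (G6) and (G7) as the main open question. Under these hypotheses the probability of escape within $T$ steps is at most $HKTe^{-\Omega(1/\eta)}$, which leaves open that patient training always succeeds.

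We train the readout together with the scores, and find that the margin can be computed. If $\ell_{hj}$ is the derivative of the loss in the attention mass $a_{hj}$, then on every slot $j$ that the background does not use,
\begin{equation}\label{eq:margin}
\ell_{hj}-\sum_k a_{hk}\ell_{hk}
=\underbrace{\lambda N_h}_{\text{weight decay}}
-\underbrace{\ip{G_h\theta}{\nabla_\theta\cL}}_{\text{readout not yet stationary}}
+\underbrace{O(\eps)}_{\text{leak}} .
\end{equation}
Here $N_h=\ip{\theta}{G_h\theta}$ is the squared norm of the weights that read head $h$, and $\eps$ is the largest attention mass on an unused slot. The leading term is nonnegative for every gate and every mixture.

Two theorems follow. \textbf{Confinement for all time} (Theorem~\ref{thm:trap}) holds for a general smooth readout and does not require the readout to converge. \textbf{Permanent occupation} (Theorem~\ref{thm:main}), our main result, gives all four clauses of the deadline for explicit families of networks. Its hypotheses concern only the architecture, the data, the initialization and the hyperparameters.

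\textbf{Scope.} The paper is entirely mathematical. We keep the data model and positional heads of \cite{dong}, and the limits of the results are collected in \S\ref{sec:scope}.

\section{Model and apparatus}\label{sec:model}

\textbf{Data.} A sample consists of a window $x\in\mathbb{Z}_V^W$ with independent uniform entries ($V\ge2$), an independent current token $g\in\{1,\dots,M,Q,\varnothing\}$, and a label $Y$. The law $\pi$ of $g$ is the \emph{mixture}, and $c=\pi(Q)$ is the target share. Number the slots so that the background uses $O=\{1,\dots,M\}$, with $M\ge1$, and let $U$ be the remaining slots. Fix $R\subseteq U$ with $|R|=K\ge2$. The label is $x_i$ if $g=i$, is $\sum_{r\in R}x_r \bmod V$ if $g=Q$, and is an independent uniform token if $g=\varnothing$ (the substrate). Thus $Y$ is uniform and independent of $g$. Because $K\ge2$,
\begin{equation}\label{eq:indep}
\text{each single $x_j$ with $j\in U$ is independent of }(g,x_O,Y).
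\end{equation}

\textbf{Architecture.} Head $h\in\{1,\dots,H\}$ has scores $s_h\in\R^W$, normalizer $Z_h=\sum_je^{s_{hj}}$ and masses $a_{hj}=e^{s_{hj}}/Z_h$. Let $\ee(v)$ be the one-hot vector of token $v$, let $P=I-\one\one^\top/V$, and put $\te(v)=P\ee(v)$. The head outputs
\[
u_h=\one/V+\tu_h,\qquad \tu_h=\sum_ja_{hj}\te(x_j).
\]
The logits are $z=F(\tu_1,\dots,\tu_H;g,\theta)$, and $f$ is their cross-entropy against $Y$. Through the formula for $\tu_h$, the loss $f$ is defined for every real matrix $a$. We write
\[
\cL_\pi=\E_\pi f+\tfrac\lambda2\|\theta\|^2,\quad L_Q=\E[f\mid g=Q],\quad
\ell_{hj}=\frac{\partial\,\E_\pi f}{\partial a_{hj}},\quad \bar\ell_h=\sum_ja_{hj}\ell_{hj},\quad
\eps=\max_{h,\,j\in U}a_{hj},
\]
where $\lambda>0$. Chance level for the target loss $L_Q$ is $\ln V$.

\textbf{Training.} The pair $w=(s,\theta)$ follows SGD on $\cL_{\pi_t}$ with constant step $\eta$ and a fresh minibatch of any size at each step. The mixture $\pi_t$ may depend on the history before step $t$, and $\E_t$ denotes expectation given that history. Unmarked gradients are with respect to $w$. We have
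\begin{equation}\label{eq:softmax}
\partial\cL/\partial s_{hj}=a_{hj}(\ell_{hj}-\bar\ell_h),
\end{equation}
and the same formula holds for each minibatch. Hence $\sum_js_{hj}$ is conserved, and we normalize it to zero.

\textbf{Constants.} The letters $C$ and $\alpha$ denote large and small positive constants that may change between occurrences. They never depend on the step size, the batch size, the aging time or the horizon. \emph{With overwhelming probability} means with probability at least $1-Ce^{-\alpha/\eta}$ for all $\eta\le\alpha$.

\section{The mathematical core: a margin supplied by symmetry}

\subsection{The margin law}

\begin{assumption}[The readout]\label{as:readout}
\textbf{(A1)} $F$ is smooth in $(\tu,\theta)$.
\textbf{(A2)} For each $h$ there is a symmetric positive semidefinite operator $G_h$ such that, for all real $r$, replacing $\tu_h$ by $e^r\tu_h$ has the same effect on $F$ as replacing $\theta$ by $e^{rG_h}\theta$.
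\textbf{(A3)} For some $\varrho>0$, we have $\ip{\theta}{\nabla_\theta f}+\lambda\|\theta\|^2>0$ on the sphere $\|\theta\|=\varrho$, for all samples and all probability vectors $a_1,\dots,a_H$.
\end{assumption}

Put $N_h=\ip{\theta}{G_h\theta}$. Condition (A2) holds whenever head $h$ is read only through $B_hu_h$ for a trainable value matrix $B_h$, whatever network follows. In that case $G_h$ sends $B_h$ to $B_hP$ and all other weights to zero, so $N_h=\|B_hP\|_F^2$. For example, the ungated network $z=A_2\tanh\big(A_1(b_g+\sum_hB_hu_h)\big)$, with every weight and embedding $b_g$ trained, satisfies (A1)--(A3), since $|\ip{\theta}{\nabla_\theta f}|\le C\|\theta\|$.

\begin{lemma}[The margin law]\label{lem:margin}
Under (A1) and (A2), Eq.~\eqref{eq:margin} holds for all $h$ and $j\in U$, uniformly over mixtures, attention patterns and $\|\theta\|\le\varrho$. More precisely, $\bar\ell_h=\ip{G_h\theta}{\nabla_\theta\cL}-\lambda N_h$, and $\ell_{hj}=0$ for $j\in U$ at every matrix $a$ whose columns in $U$ vanish.
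\end{lemma}

\begin{proof}
Differentiating (A2) at $r=0$ gives $\sum_ja_{hj}\,\partial f/\partial a_{hj}=\ip{G_h\theta}{\nabla_\theta f}$. Take expectations and use $\E\nabla_\theta f=\nabla_\theta\cL-\lambda\theta$ to obtain the formula for $\bar\ell_h$. Next, $\ell_{hj}=\E\ip{\nabla_{\tu_h}f}{\te(x_j)}$. If the columns in $U$ vanish, the first factor is a function of $(g,x_O,Y)$, and the expectation is zero by \eqref{eq:indep}. Since $\ell_{hj}$ is Lipschitz in $a\in[0,1]^{H\times W}$, in general $|\ell_{hj}|\le C\eps$.
\end{proof}

\subsection{Confinement with no horizon}

\begin{definition}[Depth, clock, silent head]
Put $y_{hj}=e^{-s_{hj}}$. The \emph{depth} of the scores and the \emph{clock} of head $h$ are
\[
\cD(s)=\min_{h,\,j\in U}y_{hj}^{W/M},\qquad \tau_h(t)=\sum_{k<t}\frac{\eta}{Z_h(k)} .
\]
A mixture $\pi$ has \emph{no silent head} if $N_h>0$ for all $h$ whenever $a_1,\dots,a_H$ are probability vectors supported on $O$, $\|\theta\|\le\varrho$, and $\nabla_\theta\cL_\pi=0$.
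\end{definition}

Depth controls both attention and performance: $\eps\le1/\cD$ and $L_Q\ge\ln V-C\eps^K$ (Lemmas~\ref{lem:depth} and~\ref{lem:chance}).

\begin{theorem}[Confinement for all time]\label{thm:trap}
Under Assumption~\ref{as:readout}, for each $\nu>0$ there are $\alpha,\eta_*>0$ and $D_*\ge1$ with the following property. Let $\eta\le\eta_*$, $\|\theta(0)\|\le\varrho$ and $\cD(s(0))\ge D\ge D_*$, and suppose that almost surely
\begin{equation}\label{eq:budget}
\sum_{t\ge0}\big(\|\pi_{t+1}-\pi_t\|_1-\alpha\eta\big)_+\le\alpha D .
\end{equation}
Let $\sigma$ be the first step $t$ at which $\lambda N_h+\|\nabla\cL_{\pi_t}\|^2<\nu$ for some $h$.

\textbf{(a)} With probability at least $1-HWe^{-\alpha D/\eta}$,
\begin{equation}\label{eq:growth}
y_{hj}(t)\ge\tfrac12y_{hj}(0)+\alpha\tau_h(t)\qquad\text{for all $h$, all $j\in U$ and all finite $t\le\sigma$.}
\end{equation}
In particular $\eps(t)\le2^W/D$ at these steps.

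\textbf{(b)} Suppose the schedule stays in a compact set $\Pi$ of mixtures with no silent head. Then $\nu$ and the constants can be chosen, depending on $\Pi$, so that $\sigma=\infty$ on the event \eqref{eq:growth}.
\end{theorem}

Part (a) assumes nothing about the loss landscape. Outside an exponentially unlikely event, no head can return to $U$ until the weights reading some head have nearly vanished. The heads need not be sharp, and they may move between background slots forever. Condition \eqref{eq:budget} permits any constant mixture, any sufficiently slow drift, and a number of abrupt adaptive changes proportional to $D$.

\emph{Proof chain} (App.~\ref{app:weight}--\ref{app:trap}). Both the drift and the noise of $y_{hj}$ have size $\eta/Z_h$. By the margin law the drift is positive unless the gradient of the objective is large, and in that case the objective decreases. One would therefore like to subtract a multiple of $\cL/Z_h$ from $y_{hj}$. This fails because $1/Z_h$ changes too fast while a head moves between background slots. We construct a weight $\omega$, comparable to $1/Z_h$, whose increments are an \emph{arbitrarily small} multiple of $\eta/Z_h$. For a large constant $A$, the process $y_{hj}-A\omega\cL$ then has positive drift at every step, and one maximal inequality covers all time.

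\textbf{When a margin is given.} The horizon can also be removed under the drift hypotheses used in \cite{dong}, head by head and with no condition on how the readout is trained.

\begin{proposition}\label{prop:given}
Fix a head, drop its index, and put $p=1-a_o$ for a slot $o$. Let $\delta_0\le\frac12$ and $\mu>0$. Suppose that whenever $p\le\delta_0$ we have $\mu\le\ell_j-\ell_o\le\mu/\delta_0$ for all $j\ne o$, and the minibatch estimates satisfy $|\hat\ell_j-\hat\ell_k|\le\Gamma$ for all $j,k$. If $\eta\le\mu/(8\Gamma^2)$ and $p(0)<\delta_0$, then
\[
\mathbb{P}\big(p(t)\ge\delta_0\text{ for some }t\big)\le\exp\Big[-\frac{\mu}{64\eta\Gamma^2}\Big(\frac1{p(0)}-\frac1{\delta_0}\Big)\Big].
\]
\end{proposition}

The confinement lemma of \cite{dong} has a factor $T$ and an exponent proportional to $\delta_0$. Here there is no such factor, and for $p(0)\le\delta_0/2$ the exponent is at least a multiple of $1/\delta_0$.

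\section{The deadline from initialization: occupation without recruitment or an oracle}\label{sec:deadline}

\emph{The network.} Fix a degree $d\ge1$ and put $\phi(u)=u_1^{\otimes d}\otimes\dots\otimes u_H^{\otimes d}$. A \emph{gate} is any map $\psi$ from current tokens to entrywise nonnegative vectors, with $\psi(i)\ne0$ for $i\le M$. For gains $\beta,\gamma\ge0$ let
\begin{equation}\label{eq:net}
z=\sum_hB_h\big(\psi(g)\otimes u_h\big)+\beta\,\Theta\big(\psi(g)\otimes\phi(u)\big)+\gamma\,1_{\{g=Q\}}\,\Theta_Q\,\phi(u).
\end{equation}
All of $\theta=(B_1,\dots,B_H,\Theta,\Theta_Q)$ is trained. The three terms are the linear channel, its higher-order part and the target channel of \cite{dong}. An oracle gate is one-hot on the cues and zero on $Q$ and $\varnothing$. The choice $\psi\equiv1$ sends the substrate through the same open channel as the skills, and if also $\gamma=0$ the network never sees the current token.

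\emph{The protocol.} Fix a compact set $\Pi$ of mixtures with $\pi(i)>0$ for all $i\le M$, and an aging mixture $\pi^\circ\in\Pi$ with $\pi^\circ(Q)=0$. The network trains on $\pi^\circ$ for $S$ steps, after which the target is introduced. We treat two regimes.
\begin{itemize}
\item[\textbf{(L)}] \emph{Linear skill channels.} $\beta=0$; $\psi(i)$ is the $i$th basis vector; $\psi(Q)$ and $\psi(\varnothing)$ vanish in the first $M$ coordinates; and $\lambda>H\pi(i)/(2V)$ for all $i\le M$ and $\pi\in\Pi$.
\item[\textbf{(N)}] \emph{Any gate, any weight decay.} $\psi$ and $\lambda>0$ are arbitrary; $V>M$ and $d>M$; and $0<\beta\le\beta_0$, where $\beta_0$ is the constant of Lemma~\ref{lem:aging}. It depends on $\pi^\circ$ but not on $\gamma$ or the rest of $\Pi$.
\end{itemize}

\begin{theorem}[Permanent occupation]\label{thm:main}
In either regime there is $r_0>0$, independent of $\gamma$, such that for every $\gamma\ge0$ there are constants $T_0,C,\alpha>0$ for which the following holds. Let $\eta\le\alpha$, and take any initialization with $\|w(0)\|\le r_0$ and $\Theta_Q(0)=0$.

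\textbf{(i) (the deadline arrives)} There are events $\mathcal{O}_S$, determined by the first $S$ steps of aging, on which $\eps(S)\le C(\eta S)^{-1/M}$. With overwhelming probability, $\mathcal{O}_S$ holds for all $S\ge T_0/\eta$ simultaneously.

\textbf{(ii) (data never rescues)} Let $S\ge T_0/\eta$. From step $S$ on, use any adaptive schedule in $\Pi$ with
$\sum_{t\ge S}(\|\pi_{t+1}-\pi_t\|_1-\alpha\eta)_+\le\alpha(\eta S)^{1/M}$.
Given any history in $\mathcal{O}_S$, with probability at least $1-HW\exp\big(-\alpha(\eta S)^{1/M}/\eta\big)$,
\[
\eps(t)\le C(\eta t)^{-1/M}\quad\text{and}\quad L_Q(t)\ge\ln V-C(\eta t)^{-K/M}\qquad\text{for all }t\ge S .
\]

\textbf{(iii) (resetting one head rescues)} Fix $s^\circ\in\R^W$ and a mixture with $c>0$. At any step $S\ge0$, after any aging history, set $s_1=s^\circ$ and switch to this mixture. Each of the following holds with overwhelming probability, with constants that may also depend on $s^\circ$, the mixture and $\delta$.
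\begin{itemize}
\item[(a)] If $\psi(Q)=0$, $d\ge K$ and $\gamma>0$, then $L_Q$ falls below $\ln V-\alpha$ within $1/\eta$ steps.
\item[(b)] Let $d\ge K2^W$, and let the $2^W$ subset sums of $\mathrm{softmax}(s^\circ)$ be distinct, as they are for almost every $s^\circ$. For each $\delta>0$ and all $\gamma$ above a threshold independent of $S$ and $\eta$, the loss $L_Q$ falls below $\delta$ within $1/\eta$ steps.
\end{itemize}

\textbf{(iv) (silence)} Along the aging gradient flow from $w(0)$, the loss $\E f$ and the objective $\cL$ are real-analytic in time, and $\cL$ is strictly decreasing. For any fixed $T,\delta>0$, with overwhelming probability their values at every aging step $t\le T/\eta$ are within $\delta$ of these curves at time $\eta t$. If $\psi(Q)=0$, then $L_Q=\ln V$ exactly throughout aging.
\end{theorem}

Taking $S=0$ and $s^\circ=s_1(0)$ in (iii) shows that the untrained network learns from the same mixture on which the aged network fails. The failure in (ii) is therefore a loss of plasticity.

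\emph{Proof chain} (App.~\ref{app:silent}--\ref{app:main}). The stationarity equations exclude silent heads in both regimes. Gradient flow from the origin keeps the heads identical and takes the objective below chance, so all $N_h$ stay bounded below. The margin law then excludes limit points with mass on $U$. SGD follows this flow for a fixed time, after which Theorem~\ref{thm:trap} applies, once during aging and once after the switch. Conservation of the score sum converts the clocks $\tau_h$ into training time.

\textbf{Comparison with the occupation theorem.} Clause (i) proves the occupation that \cite{dong} obtains from (G8). Clause (ii) replaces the bound $HKTe^{-\Omega(1/\eta)}$ by one that holds for $T=\infty$ and improves with age. It uses none of (G4), (G6), (G7) and C0, and $\Pi$ may contain any target share $c<1$. It also bounds the target loss itself, whereas \cite{dong} excludes only the event that $K$ heads serve $K$ slots. The distinction matters, since by (iii)(b) a single free head can carry the whole target. Clause (iii) resets one head in place of $K$ and proves that learning follows; the earlier clause restores the rate of a fresh network without bounding that rate. Clause (iv) is a precise form of the earlier silence clause.

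\section{Scope and limits}\label{sec:scope}

Attention is positional, the optimizer is plain SGD, and the scores are not decayed. Gradients are bounded a priori, so clipping above that bound changes nothing. Occupation here means that every head has left $U$; we do not claim that each head settles on one skill. The constants are not optimized, and $T_0$ and the admissible step size depend on $\Pi$ and $\gamma$. Thus the theorem does not exclude that, at a \emph{fixed} age, a share close enough to one revives learning, as in the experiments of \cite{dong}. The share $c=1$ is not covered. For a general readout we prove Theorem~\ref{thm:trap} only; arrival of the deadline is proved for \eqref{eq:net} from a small initialization. Learning is measured by cross-entropy. Clause (iii) concerns acquisition and not later retention, and its part (b) needs a large degree and gain.

\section{Related work: traps for a while, and traps for good}

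\textbf{Occupation.} The data model, the use of a target with no partial credit, and the idea of resetting only the scores are due to Dong \cite{dong}, whose confinement argument uses Hajek's drift method \cite{hajek}.
\textbf{Proofs of plasticity loss.} Joudaki et al.\ \cite{joudaki} show that manifolds of frozen or cloned units are invariant under gradient methods; this concerns trajectories lying exactly on the manifold. The closest result for a full stochastic run is that of Zhao et al.\ \cite{zhao}. For a two-unit ReLU network with weight decay, they prove that fresh SGD succeeds while pretrained SGD fails over a horizon of order $e^{\alpha/\eta}$. Like them, we reach the trap by tracking gradient flow for a fixed time \cite{benaim}. Their bound, like Dong's, has a term linear in the horizon.
\textbf{Softmax dynamics.} Slow motion near the boundary of the simplex is well known \cite{mei20}, and the vanishing of the noise there underlies constant-step convergence for bandits \cite{mei23}. Varre, Rofin and Flammarion \cite{varre} prove polarization for gradient flow on a value matrix times a softmax, using a potential built from the coordinates $e^{-s_j}$ that we also use.
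\textbf{Borrowed tools.} Gradient identities from scale and translation symmetries are standard \cite{du,kunin}. The quantity $m$ in Lemma~\ref{lem:weight} is a one-sided version of Huber's location estimate \cite{huber}; we do not know of an earlier use of it for softmax dynamics. The large-gain argument in (iii)(b) is an instance of lazy training \cite{chizat}.
\textbf{Weight decay in practice.} Han et al.\ \cite{han} find that weight decay improves the plasticity of language models and regularizes their attention matrices. Our theorems concern decay that does not act on the scores.

\section{Conclusion}

A readout trained with weight decay pushes every head it uses away from the slots that no head attends to. In the networks studied here, this force produces the deadline without a gate and maintains it against SGD noise for all time. Resetting the scores of one head makes the target learnable again. Whether occupation arrives from every initialization, and what survives under content-dependent attention or Adam, remain open.

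\appendix
\section{The two theorems: full proofs}

\subsection{Elementary bounds}\label{app:elem}

Assumption~\ref{as:readout} is in force. There are finitely many samples, so $f$ and its derivatives of any fixed order are bounded for $a\in[0,1]^{H\times W}$ and $\|\theta\|\le\varrho$. By compactness, the quantity in (A3) is bounded below by a positive constant on a shell $\varrho-r\le\|\theta\|\le\varrho$. For small $\eta$, a step from this shell decreases $\|\theta\|$, and a step from inside cannot cross it. Hence SGD, like gradient flow, stays in the ball $\|\theta\|\le\varrho$.

On this ball $\cL_\pi$, its gradient and its Hessian are bounded uniformly in $s$ and $\pi$, and $|\cL_\pi-\cL_{\pi'}|\le C\|\pi-\pi'\|_1$. Write $\Delta$ for a one-step increment, with the convention $\Delta\cL=\cL_{\pi_t}(w(t+1))-\cL_{\pi_t}(w(t))$. By Taylor's formula and \eqref{eq:softmax}, there is a constant $\Gamma$ with
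\begin{equation}\label{eq:step}
|\Delta s_{hj}|\le\Gamma\eta\,a_{hj},\qquad|\Delta\cL|\le C\eta,\qquad \E_t\Delta\cL\le-\eta\|\nabla\cL_{\pi_t}\|^2+C\eta^2 .
\end{equation}
We assume $\Gamma\eta\le1$. Since $y_{hj}a_{hj}=1/Z_h$ and $e^{-r}-1\ge-r$, for every slot $j$ we have
\begin{equation}\label{eq:ystep}
|\Delta y_{hj}|\le\frac{2\Gamma\eta}{Z_h},\qquad \E_t\Delta y_{hj}\ge\frac{\eta}{Z_h}(\ell_{hj}-\bar\ell_h).
\end{equation}

\begin{lemma}[Tracking; standard \cite{benaim}]\label{lem:track}
Fix $T,\delta>0$ and a constant mixture. With overwhelming probability, uniformly over starting points with $\|\theta\|\le\varrho$, SGD at each step $t\le T/\eta$ is within $\delta$ of the gradient flow from the same point at time $\eta t$.
\end{lemma}
\begin{proof}
The gradient errors $n_k$ are bounded martingale differences. By the maximal Azuma--Hoeffding inequality in each coordinate, $\max_{t\le T/\eta}\|\eta\sum_{k<t}n_k\|\le\delta'$ except with probability $Ce^{-\alpha\delta'^2/(T\eta)}$. Since $\nabla\cL$ is bounded and Lipschitz, Gr\"onwall's inequality bounds the distance by $(\delta'+CT\eta)e^{CT}$.
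\end{proof}

\begin{lemma}[Depth and clock]\label{lem:depth}
(a) If $y_{hj}\ge y$ for all $j\in U$, then $Z_h\ge y^{W/M-1}$ and $a_{hj}\le y^{-W/M}$ for $j\in U$.
(b) If $\|s(0)\|_\infty\le1$, then $1+\tau_h(t)\ge\alpha(\eta t)^{1/W}$ along every SGD path.
\end{lemma}
\begin{proof}
(a) The scores sum to zero, so the $M$ scores in $O$ sum to at least $(W-M)\ln y$. The largest of them gives the bound on $Z_h$, and $a_{hj}=1/(y_{hj}Z_h)$.

(b) By \eqref{eq:ystep}, $y_{hj}(k)\le\bar y:=e+2\Gamma\tau_h(t)$ for all $j$ and $k\le t$. Since $e^{s_{hj}}=\prod_{l\ne j}y_{hl}$, we get $Z_h(k)\le W\bar y^{W-1}$. Therefore $\eta t\le W\bar y^{W-1}\tau_h(t)\le C(1+\tau_h(t))^W$.
\end{proof}

\begin{lemma}[A small leak leaves the target at chance]\label{lem:chance}
For $\|\theta\|\le\varrho$ we have $L_Q\ge\ln V-C\eps^K$.
\end{lemma}
\begin{proof}
Condition on $g=Q$. Jensen's inequality gives $\ln\sum_ve^{z_v}\ge\ln V+\frac1V\sum_vz_v$, so $L_Q\ge\ln V-\E\ip{\te(Y)}{z}$. Expand $z$ to order $K-1$ in the masses $a_{hj}$, $j\in U$, about zero. The remainder is $O(\eps^K)$. Each Taylor term depends on $x_O$ and on at most $K-1$ other tokens. It is therefore independent of $Y$ and contributes zero.
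\end{proof}

\subsection{A slowly varying substitute for the normalizer}\label{app:weight}

The high scores of a head can move quickly, but their sum cannot, because the total is conserved and the low scores move slowly. The next lemma selects the set of high scores at the right scale.

\begin{lemma}[The slow weight]\label{lem:weight}
For $J>0$ and $s\in\R^W$, put $Z=\sum_je^{s_j}$ and
\[
m_I(s)=\frac{\sum_{j\in I}s_j-J(W-|I|)}{|I|},\qquad m(s)=\max_{\emptyset\ne I\subseteq\{1,\dots,W\}}m_I(s),\qquad\omega(s)=e^{-m(s)}.
\]
(a) $1/Z\le\omega(s)\le We^{WJ}/Z$.

\noindent(b) If $\sum_j\Delta_j=0$ and $|\Delta_j|\le\kappa e^{s_j}/Z$ for all $j$, with $\kappa\le1$, then
\[
|\omega(s+\Delta)-\omega(s)|\le W\kappa\,e^{1-J}/Z.
\]
\end{lemma}
\begin{proof}
(a) We have $\max_js_j-J(W-1)\le m\le\max_js_j$ and $\ln Z-\ln W\le\max_js_j\le\ln Z$.

(b) Along $s^r=s+r\Delta$, $0\le r\le1$, the function $m$ is continuous and piecewise affine. Consider a piece on which $m=m_I$. For $j\notin I$,
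\[
m_I\ge m_{I\cup\{j\}}=\frac{|I|\,m_I+s^r_j+J}{|I|+1},
\]
so $s^r_j\le m(s^r)-J$. As $|\Delta_j|\le1$, this gives $s_j\le m(s^r)+1-J$. The increments sum to zero, so
\[
\Big|\frac{d}{dr}m(s^r)\Big|=\frac1{|I|}\Big|\sum_{j\notin I}\Delta_j\Big|\le\frac{W\kappa\,e^{m(s^r)+1-J}}{Z}.
\]
Multiply by $e^{-m(s^r)}$ and integrate over $r$.
\end{proof}

\subsection{Confinement}\label{app:trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Put $y_*=D^{M/W}$. Let $T_*$ be the first step at which $y_{hj}<y_*/2$ for some $h$ and $j\in U$. By Lemma~\ref{lem:depth}(a), before $T_*$ we have
\begin{equation}\label{eq:before}
Z_h\ge Z_*:=2^{-W}D/y_*\quad\text{for all }h,\qquad\eps\le2^W/D .
\end{equation}
Fix $h$ and $j\in U$. Write $b_t=\eta/Z_h(t)$ and $\omega_t=\omega(s_h(t))$, where the parameter $J$ of $\omega$ is chosen below. For a constant $A$ define
\[
X_t=y_{hj}(t)-A\,\omega_t\,\cL_{\pi_t}(w(t)),\qquad
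\xi_t=\Delta y_{hj}-A\,\omega_t\,\Delta\cL-A\,(\Delta\omega)\,\cL_{\pi_t}(w(t+1)).
\]
Then
\begin{equation}\label{eq:telescope}
X_{t+1}-X_t=\xi_t-A\,\omega_{t+1}\,(\cL_{\pi_{t+1}}-\cL_{\pi_t})(w(t+1)).
\end{equation}

\emph{Step 1: drift.} Combine \eqref{eq:ystep} and Lemma~\ref{lem:margin} for the first term of $\xi_t$, \eqref{eq:step} and Lemma~\ref{lem:weight}(a) for the second, and Lemma~\ref{lem:weight}(b) with $\kappa=\Gamma\eta$ for the third. With $q=\|\nabla\cL_{\pi_t}\|$ this gives
\[
\E_t\xi_t\ge b_t\Big[\lambda N_h-C_1q-C_1\eps+Aq^2-C_1Ae^{WJ}\eta-C_1Ae^{-J}\Big],
\]
where $C_1$ does not depend on $A$, $J$ or $\nu$. Choose the constants in the following order. Take $A=1+2C_1^2/\nu$, so that $(A-1)q^2-C_1q\ge-\nu/8$. Take $J$ with $C_1Ae^{-J}\le\nu/8$. Take $\eta_*$ with $C_1Ae^{WJ}\eta_*\le\nu/8$, and $D_*$ with $2^WC_1/D_*\le\nu/8$. For $t<T_*\wedge\sigma$ we have $\lambda N_h+q^2\ge\nu$, and hence $\E_t\xi_t\ge\nu b_t/2$. The same estimates give $|\xi_t|\le Cb_t$.

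\emph{Step 2: one maximal inequality.} Let $\chi_t=\xi_t-\nu b_t/4$. For $t<T_*\wedge\sigma$ we have $\E_t\chi_t\ge\nu b_t/4$ and $|\chi_t|\le C_2b_t$, with a constant $C_2\ge\nu$. Put $\vartheta=\nu Z_*/(4C_2^2\eta)$. By \eqref{eq:before}, $\vartheta C_2^2b_t\le\nu/4$, and so $\vartheta|\chi_t|\le1$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ yields
\[
\E_te^{-\vartheta\chi_t}\le1-\vartheta\nu b_t/4+\vartheta^2C_2^2b_t^2\le1 .
\]
Thus $\exp(-\vartheta\sum_{t<n\wedge T_*\wedge\sigma}\chi_t)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^{\vartheta y_*/8}$ with probability at most $e^{-\vartheta y_*/8}$. Since $Z_*y_*=2^{-W}D$, this probability is at most $e^{-\alpha D/\eta}$. Taking a union over $h$ and $j$, with the probability claimed in the theorem we have, for every pair,
\begin{equation}\label{eq:good}
\sum_{t<n}\xi_t\ge\frac\nu4\tau_h(n)-\frac{y_*}8\qquad\text{for all finite }n\le T_*\wedge\sigma .
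\end{equation}

\emph{Step 3: the schedule.} By Lemma~\ref{lem:weight}, both $\omega_t$ and $\omega_{t+1}$ are at most $C/Z_h(t)$. Hence, for a constant $C_3$, the last term of \eqref{eq:telescope} has size at most $C_3\|\pi_{t+1}-\pi_t\|_1/Z_h(t)$, and $X_0\ge y_{hj}(0)-C_3/Z_*$. By \eqref{eq:budget} and \eqref{eq:before},
\[
\sum_{t<n}\frac{\|\pi_{t+1}-\pi_t\|_1}{Z_h(t)}\le\alpha\tau_h(n)+\frac{\alpha D}{Z_*} .
\]
Since $\cL\ge0$, summing \eqref{eq:telescope} on the event \eqref{eq:good} gives
\[
y_{hj}(n)\ge X_n\ge y_{hj}(0)-y_*\Big(\frac{2^WC_3}{D}+\frac18+2^WC_3\alpha\Big)+\Big(\frac\nu4-C_3\alpha\Big)\tau_h(n).
\]
Increase $D_*$ and decrease $\alpha$ so that the first bracket is at most $3/8$ and the second is at least $\alpha$. As $y_{hj}(0)\ge y_*$, we obtain $y_{hj}(n)\ge\frac58y_{hj}(0)+\alpha\tau_h(n)$ for all finite $n\le T_*\wedge\sigma$. This rules out a finite $T_*\le\sigma$ and proves (a).

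\emph{Step 4: no silent head.} The function $\min_h\lambda N_h+\|\nabla_\theta\cL_\pi\|^2$ is continuous on the compact set of triples $(\pi,a,\theta)$ with $\pi\in\Pi$, rows $a_h$ in the closed simplex, and $\|\theta\|\le\varrho$. It is positive where $\eps=0$. So for some $\nu,\eps_1>0$ it is at least $\nu$ where $\eps\le\eps_1$. Apply (a) with this $\nu$ and with $D_*\ge2^W/\eps_1$. On \eqref{eq:growth}, a finite $\sigma$ would satisfy $\eps(\sigma)\le\eps_1$, which contradicts the definition of $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:given}]
Work before the first step with $p\ge\delta_0$. Note that $\mu\le\Gamma$, so $\eta\Gamma\le1/8$. We have $\mu p\le\bar\ell-\ell_o\le\mu$, so $\ell_j\ge\bar\ell$ for $j\ne o$. By \eqref{eq:softmax}, the gaps $\zeta_j=s_j-s_o$ satisfy $\E_t\Delta\zeta_j\le-\eta\mu a_op$ and $|\Delta\zeta_j|\le2\eta\Gamma p$.

Put $X=a_o/p=1/\sum_{j\ne o}e^{\zeta_j}$. One step divides $X$ by $\rho=\sum_{j\ne o}(a_j/p)e^{\Delta\zeta_j}$. Since $1/\rho-1\ge1-\rho$,
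\[
\E_t\Delta X\ge X\big(\eta\mu a_op-4\eta^2\Gamma^2p^2\big)\ge\frac{\eta\mu}4-\eta^2\Gamma^2\ge\frac{\eta\mu}8,
\qquad|\Delta X|\le4\eta\Gamma pX\le4\eta\Gamma .
\]
Hoeffding's lemma gives $\E_te^{-\vartheta\Delta X}\le\exp(-\vartheta\eta\mu/8+8\vartheta^2\eta^2\Gamma^2)=1$ for $\vartheta=\mu/(64\eta\Gamma^2)$. Apply the maximal inequality to the stopped supermartingale $e^{-\vartheta X}$, and use $X=1/p-1$.
\end{proof}

\subsection{No head is silent}\label{app:silent}

From now on the network is \eqref{eq:net}. Its logits are $z=\theta\Phi$, where $\theta$ is viewed as one matrix and $\Phi$ is a bounded feature vector, polynomial in $u$. So (A1) holds, and (A3) holds for all large $\varrho$ because $\nabla_\theta f$ is bounded; we take $\varrho\ge1$. Scaling $\tu_h$ by $e^r$ replaces $u_h$ by $e^{rP}u_h$ and $\Phi$ by $e^{rE_h}\Phi$. Here $E_h$ is the sum, over the tensor factors that carry $u_h$, of the orthogonal projection $P$ acting on that factor. Thus (A2) holds with $G_h\theta=\theta E_h$.

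Put $\kappa=1-1/V$. The label is independent of $x_j$ given $g$ unless $g=j\le M$, so
\begin{equation}\label{eq:signal}
\E_\pi\big[\ip{\te(Y)}{u_h}\,\psi(g)\big]=\kappa\sum_{i\le M}\pi(i)\,a_{hi}\,\psi(i).
\end{equation}
For $\pi\in\Pi$ this vector is nonzero whenever head $h$ has mass on $O$.

\begin{lemma}\label{lem:silent}
In both regimes, and for every $\gamma\ge0$, each $\pi\in\Pi$ has no silent head.
\end{lemma}
\begin{proof}
Let every $a_h$ be supported on $O$, and let $\nabla_\theta\cL=0$.

\emph{Regime (L).} The $V\times V$ blocks $(B_{hi})_h$ belonging to cue $i$ minimize their own strictly convex objective. That objective is invariant under relabeling the vocabulary, so $B_{hi}=b_{hi}P+b'_{hi}\one\one^\top$. The second term shifts all logits equally and only adds to the norm, so $b'_{hi}=0$. View $a$ as an $H\times M$ matrix, let $\iota_i$ be the $i$th basis vector of $\R^M$, and put $b_i=(b_{hi})_h$. The objective becomes
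\[
\pi(i)\big[\Lambda(a^\top b_i)-\kappa\ip{b_i}{a\iota_i}\big]+\tfrac12\lambda(V-1)\|b_i\|^2,\qquad
\Lambda(\zeta)=\E\ln\sum_v\exp\Big(\sum_{j\le M}\zeta_j\,\te(x_j)_v\Big).
\]
We have $\nabla\Lambda(0)=0$. Also $0\preceq\nabla^2\Lambda\preceq\frac\kappa2I$, because the Hessian of log-sum-exp is at most $\frac12I$ and $\E\|\sum_j\zeta_j\te(x_j)\|^2=\kappa\|\zeta\|^2$. With $q_i=\nabla\Lambda(a^\top b_i)$, stationarity reads
\begin{equation}\label{eq:stat}
\lambda(V-1)\,b_i=\pi(i)\,a\,(\kappa\iota_i-q_i).
\end{equation}
Pair this with $b_i$ and use $\ip{a^\top b_i}{q_i}\ge0$ to get $\|b_i\|\le\pi(i)\|a\iota_i\|/(\lambda V)$. Since $\|q_i\|\le\frac\kappa2\|a\|_F\|b_i\|$ and $\|a\|_F^2\le H$,
\[
\Big(\sum_i\|q_i\|^2\Big)^{1/2}\le\kappa\,\frac{H\max_i\pi(i)}{2\lambda V}<\kappa .
\]
So the vectors $\kappa\iota_i-q_i$ form a basis of $\R^M$. The nonzero row $a_h$ cannot be orthogonal to all of them. By \eqref{eq:stat} some $b_{hi}$ is nonzero, and $N_h>0$.

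\emph{Regime (N).} Let $\mathbf r=\mathrm{softmax}(z)-\ee(Y)$ and $\mathcal{T}=\E[\mathbf r\otimes\psi(g)\otimes\phi(u)]$. Stationarity gives
\[
\lambda\Theta=-\beta\mathcal{T},\qquad\lambda B_k=-\E[\mathbf r\otimes\psi(g)\otimes u_k]\quad(k\le H).
\]
Suppose $N_h=0$. Then each projection in $E_h$ annihilates $\theta$. Hence $\mathcal{T}=\mathcal{T}'\otimes\one^{\otimes d}$ for some $\mathcal{T}'$, where $\one^{\otimes d}$ sits in the factors of head $h$. Contract $M+1$ of these factors with the one-hot vectors of $M+1$ distinct tokens, which is possible since $d,V>M$. The result is zero, because $u_h$ always has at most $M$ nonzero coordinates. It also equals $\mathcal{T}'\otimes\one^{\otimes(d-M-1)}$. So $\mathcal{T}=0$ and $\Theta=0$.

Contracting all but one factor of $\phi$ with $\one$ now shows that every $B_k$ is zero. The remaining block $\Theta_Q$ minimizes the strictly convex function $cL_Q+\frac\lambda2\|\Theta_Q\|^2$. On queries the label is independent of $u$, so $L_Q\ge\ln V$ and the minimizer is $\Theta_Q=0$. Thus $z=0$ and $\mathbf r=-\te(Y)$. The equation for $B_h$ becomes $\E[\te(Y)\otimes\psi(g)\otimes u_h]=0$, which contradicts \eqref{eq:signal}.
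\end{proof}

\subsection{Occupation arrives}

During aging no query occurs, so $\Theta_Q$ stays zero and the run does not depend on $\gamma$. We analyze it with $\gamma=0$.

\begin{lemma}\label{lem:aging}
For every gate and every $\lambda>0$ there is $\beta_0\in(0,1]$ such that, for $0\le\beta\le\beta_0$, the gradient flow of $\cL_{\pi^\circ}$ from $w=0$ satisfies $\cD(s(t))\to\infty$.
\end{lemma}
\begin{proof}
All constants in this proof are uniform in $\beta\in[0,1]$. Permuting the heads is an orthogonal map of the parameters that preserves $\cL$ and fixes the origin. So along the flow all heads have the same scores and the same value $N=N_h$.

\emph{The heads stay in use.} At the origin $\cL=\ln V$, and by \eqref{eq:signal} the gradient in $B_1$ is nonzero and independent of $\beta$. The Hessian is bounded, so $\cL\le\ln V-\alpha$ for $t\ge1$. If all $N_h$ vanish, then $G_h\theta=0$ for all $h$, and letting $r\to-\infty$ in (A2) shows that the logits depend only on $g$. In that case $\cL\ge\ln V$. By compactness in $(\beta,a,\theta)$, there is $n_0>0$ with $N(t)\ge n_0$ for all $t\ge1$.

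\emph{The leak vanishes.} The function $\|\nabla\cL(w(t))\|^2$ is integrable and Lipschitz, so it tends to zero. Let $(a,\theta)$ be a limit point of $(a(t),\theta(t))$, and let $p\le1$ be the total mass of each head on $U$ there. By \eqref{eq:softmax} and Lemma~\ref{lem:margin}, $a_{hj}\ell_{hj}=-\lambda Na_{hj}$. Let $k(r)$ be the expected cross-entropy when all columns of $a$ in $U$ are multiplied by $r\in[0,1]$. Then
\[
k'(1)=\sum_h\sum_{j\in U}a_{hj}\ell_{hj}=-\lambda HNp,\qquad k'(0)=0,
\]
the second equality again by Lemma~\ref{lem:margin}. The cross-entropy is convex in $z$ with bounded gradient, and the first term of \eqref{eq:net} is affine in $r$. Hence $k''\ge-C\,\E\|d^2z/dr^2\|\ge-C_4\beta p^2$. It follows that $\lambda Hn_0p\le C_4\beta p^2$. For $\beta_0<\lambda Hn_0/C_4$ this forces $p=0$. Thus $\eps(t)\to0$.

\emph{The depth diverges.} We have $\dot y_{hj}=(\ell_{hj}-\bar\ell_h)/Z_h$. So $|\dot y_{hj}|\le C/Z_h$ for every $j$, and by \eqref{eq:margin} eventually $\dot y_{hj}\ge\lambda n_0/(2Z_h)$ for $j\in U$. It remains to show $\int_0^\infty dt/Z_h=\infty$. Otherwise all $y_{hj}$ are bounded, so the scores are bounded below. They sum to zero, so they are bounded. Then $Z_h$ is bounded, and the integral diverges after all.
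\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Clause (i)]
By Lemma~\ref{lem:silent}, Theorem~\ref{thm:trap}(b) applies with $\gamma=0$ and the single mixture $\pi^\circ$. Let $D^\circ\ge1$ be its depth threshold. By Lemma~\ref{lem:aging}, the flow from the origin has depth above $2D^\circ$ at some time $T_1$. By continuous dependence on the starting point and Lemma~\ref{lem:track}, there is $r_0\in(0,1]$ such that SGD from $\|w(0)\|\le r_0$ has depth at least $D^\circ$ at step $n=\lfloor T_1/\eta\rfloor$, with overwhelming probability. This $r_0$ does not depend on $\gamma$.

Apply Theorem~\ref{thm:trap} from step $n$. With overwhelming probability, $y_{hj}(S)\ge\frac12+\alpha(\tau_h(S)-\tau_h(n))$ for all $S\ge n$, all $h$ and all $j\in U$. Since $Z_h\ge1$, we have $\tau_h(n)\le T_1$. So for a constant $\alpha_1>0$ the events
\[
\mathcal{O}_S=\big\{y_{hj}(S)\ge\alpha_1(1+\tau_h(S))\text{ for all $h$ and all $j\in U$}\big\}
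\]
hold for all $S\ge n$. On $\mathcal{O}_S$, Lemma~\ref{lem:depth} gives $\cD(s(S))\ge\alpha_2(\eta S)^{1/M}$ for a constant $\alpha_2>0$, and hence the bound on $\eps(S)$.
\end{proof}

\begin{proof}[Clause (ii)]
Let $D_*$ be the threshold of Theorem~\ref{thm:trap}(b) for the given $\gamma$ and $\Pi$. Choose $T_0\ge T_1$ with $\alpha_2T_0^{1/M}\ge D_*$. Given a history in $\mathcal{O}_S$, apply that theorem from step $S$ with $D=\alpha_2(\eta S)^{1/M}$. With the stated probability, for all $t\ge S$, all $h$ and all $j\in U$,
\[
y_{hj}(t)\ge\tfrac12\alpha_1\big(1+\tau_h(S)\big)+\alpha\big(\tau_h(t)-\tau_h(S)\big)\ge\min(\tfrac12\alpha_1,\alpha)\big(1+\tau_h(t)\big).
\]
Lemma~\ref{lem:depth}, applied to the whole run, gives $\eps(t)\le C(\eta t)^{-1/M}$. Lemma~\ref{lem:chance} gives the bound on $L_Q$.
\end{proof}

\begin{proof}[Clause (iii)]
At the switch, $\Theta_Q=0$ and $s_1=s^\circ$. The gradient of $f$ in $(B,\Theta)$ is bounded independently of $\gamma$, so weight decay keeps $(B,\Theta)$ in a ball independent of $\gamma$ and $S$. The loss $L_Q$ is Lipschitz in $w$. By Lemma~\ref{lem:track}, it suffices to prove each claim, with some slack, for gradient flow over one unit of time, uniformly over these starting states.

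(a) Since $\psi(Q)=0$, at the switch $L_Q=\ln V$, and the only nonzero block of its gradient is $\nabla_{\Theta_Q}L_Q=-\gamma\E[\te(Y)\otimes\phi(u)\mid g=Q]$. Let $\varpi$ be a primitive $V$th root of unity. Contract the label factor with $(\varpi^{-v})_v$, contract $K$ factors of head $1$ with $(\varpi^v)_v$, and contract all other factors with $\one$. The expectation becomes
\[
\E\Big[\varpi^{-\sum_{r\in R}x_r}\Big(\sum_ja_{1j}\varpi^{x_j}\Big)^K\Big]=K!\prod_{r\in R}a_{1r}>0,
\]
because a term of the expansion survives only if it contains every slot of $R$. Hence $\frac{d}{dt}L_Q=-c\|\nabla_{\Theta_Q}L_Q\|^2\le-\alpha$ at the switch, whatever the other heads are doing. The second time derivative is bounded, so $L_Q$ drops by a fixed amount within unit time.

(b) Two different subset sums of $\mathrm{softmax}(s^\circ)$ agree only on the zero set of a nonzero analytic function, so the sums are distinct for almost every $s^\circ$. The coordinate $(u_1)_v$ is the sum of $a_{1j}$ over $\{j:x_j=v\}$, and it therefore determines this set. By Lagrange interpolation, $1_{\{x_r=v\}}$ is a polynomial of degree below $2^W$ in $(u_1)_v$. So on queries $\ee(Y)$ is a polynomial of degree at most $d$ in $u_1$. The coordinates of each $u_h$ sum to one, so such a polynomial is a linear function of $\phi(u)$.

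Write $\Xi=\gamma\Theta_Q$, and let $\Xi^*$ be a large multiple of this linear map. The other two terms of \eqref{eq:net} are bounded. We can therefore fix $\Xi^*$ and $r_1>0$, independently of $\gamma$, so that $L_Q\le\delta/4$ whenever $\Xi=\Xi^*$ and $\|s_1-s^\circ\|\le r_1$. Let $\bar t$ be the first time at which $L_Q\le\delta/2$ or $\|s_1-s^\circ\|=r_1$. The flow satisfies $\dot\Xi=-c\gamma^2\nabla_\Xi L_Q-\lambda\Xi$, and $L_Q$ is convex in $\Xi$. Before $\bar t$, for large $\gamma$,
\[
\frac{d}{dt}\,\frac12\|\Xi-\Xi^*\|^2\le-\frac{c\gamma^2\delta}4+\frac\lambda4\|\Xi^*\|^2\le-\frac{c\gamma^2\delta}8 .
\]
Hence $\bar t\le4\|\Xi^*\|^2/(c\gamma^2\delta)$, and $\|\Xi\|\le2\|\Xi^*\|$ up to $\bar t$. The second bound limits the speed of the scores by a constant independent of $\gamma$. For large $\gamma$ we thus have $\bar t<1$ and $\|s_1(\bar t)-s^\circ\|<r_1$. It follows that $L_Q(\bar t)\le\delta/2$.
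\end{proof}

\begin{proof}[Clause (iv)]
The vector field $-\nabla\cL$ is real-analytic, and so are its trajectories. By \eqref{eq:signal} it is nonzero at the origin, and after shrinking $r_0$ it is nonzero at $w(0)$. By uniqueness the trajectory never reaches a critical point, so $\cL$ strictly decreases. Lemma~\ref{lem:track} gives the approximation. If $\psi(Q)=0$, the logits on queries vanish throughout aging.
\end{proof}

\end{document}
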